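# POLARIZATION ON ALMOST EVERY SOCIAL NETWORK IN HIGH-DIMENSIONAL GEOMETRIC OPINION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric opinion dynamics on a social network can have both polarized and non-polarized stable states. We determine which of them random initial opinions reach when the number of topics $d$ is large. On every connected weighted network, for almost every choice of the agents' susceptibilities, opinions polarize with probability $1-O(d^{-\gamma})$ for some $\gamma>0$. The same holds for almost every symmetric row-stochastic weighting of every connected graph. No density or expansion is assumed, and non-polarized attractors may be present. We also determine the route to polarization: clusters merge two at a time, in an order and at times given by an explicit shortest-path algorithm. The exceptional weights cannot be removed, since on some symmetric cubic networks the probability of polarization is exponentially small in the number of agents for all large $d$. The polynomial form of the error bound is also optimal.

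## 1 INTRODUCTION

A central aim of opinion dynamics is to explain why views on unrelated topics come to line up along a single axis. Geometric models attribute this to biased assimilation: an agent moves toward an opinion it mostly shares and away from one it mostly rejects (Hązła et al., 2019). Anonymous (2026) placed this mechanism on a network. Each of $N$ agents holds an opinion $o_i\in\mathbb S^{d-1}$, and all agents update simultaneously by

$$o_i(t+1)=\frac1{n_i(t)}\Big(o_i(t)+\sum_j w_{ij}\langle o_i(t),o_j(t)\rangle\,o_j(t)\Big),\tag{1}$$

where $n_i(t)$ restores unit length.

That work shows that, for symmetric row-stochastic weights, the energy $\phi=\sum_{i,j}w_{ij}\langle o_i,o_j\rangle^2$ is nondecreasing and all accumulation points are fixed points. It also exhibits a non-polarized local maximum on the cycle, although its simulations on community and Facebook networks polarize. It leaves open which networks and basins lead to polarization, and what happens under asymmetric or heterogeneous influence. We take up this question: when non-polarized states are stable, does a typical population still polarize?

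Our first contribution is an affirmative answer in high dimension (Theorem 3.1). Fix any connected weighted network, and multiply the influence received by each agent $i$ by a susceptibility $\eta_i>0$. For all $\eta$ outside a closed set of measure zero, random initial opinions polarize with probability tending to one as $d\to\infty$. The proof follows the whole trajectory. Opinions start nearly orthogonal and then undergo $N-1$ mergers at deterministic multiples of $\log d$. A merger of two clusters fixes only one relative sign, so it cannot create the contradictory signs that sustain a non-polarized state. The work lies in showing that mergers do occur one at a time.

Our second contribution is that genericity is necessary (Theorem 4.1). With equal weights, a whole cycle can align at once and lock in contradictory signs. We construct networks on which the limiting probability of polarization is at most $e^{-cN}$. On the same networks, an arbitrarily small generic change of susceptibilities raises the limit to one.

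### 1.1 Related Work

Hązła et al. (2019) and Gaitonde et al. (2021) prove polarization under common external signals. Alidou et al. (2024) and Alidou, Baligács & Hązła (2025) prove it for random pairwise interactions, provided that every pair can interact. The latter paper is the closest in technique. It studies nearly orthogonal clusters through the logarithms and sign consistency of their correlations, and we adopt this viewpoint. Related continuous-time flows appear in Zhang et al. (2021) and Li (2026). Marvel et al. (2011) obtain two factions in a matrix model of structural balance on the complete graph.

For $d=2$, doubling the angles turns the continuous-time version of (1) into the Kuramoto model, for which Wiley et al. (2006) posed the question of basin size. Global synchronization theorems use density or expansion to exclude competing stable states (Abdalla et al., 2022; Lepsveridze & Zhang, 2026). Purely attractive dynamics on higher-dimensional spheres synchronizes on all connected undirected graphs (Markdahl et al., 2018). In high dimension this follows from the initial points lying in a hemisphere (Geshkovski et al., 2023). These arguments do not apply here, because (1) repels disagreeing opinions and has competing attractors in every dimension.

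Saddle-to-saddle limits from small initialization are known for diagonal linear networks (Pesme & Flammarion, 2023). Geshkovski et al. (2024) obtain an energy staircase for a modified self-attention model with well-prepared data, and Bruno et al. (2025) follow the original model up to its first merger. We treat the unmodified dynamics (1), from random data and through all mergers.

## 2 GEOMETRIC OPINION DYNAMICS IN HIGH DIMENSION

### 2.1 Formulation

Let $\Gamma=(V,E)$ be a connected graph on $N\ge2$ vertices. A *weighting* of $\Gamma$ is a nonnegative matrix $W$ such that, for $i\ne j$, $w_{ij}>0$ exactly when $ij\in E$. It need not be symmetric or stochastic. A trajectory *polarizes* if there is a unit vector $v$ such that each $o_i(t)$ converges to $v$ or to $-v$. We write $\mathbb P_d$ for probability under independent uniform initial opinions on $\mathbb S^{d-1}$.

The Gram matrix $X_{ij}=\langle o_i,o_j\rangle$ evolves by a rule that does not involve $d$:

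$$X(t+1)=M(t)X(t)M(t)^\top,\qquad M_{ij}=\frac{\delta_{ij}+w_{ij}X_{ij}}{n_i},\qquad 1\le n_i\le1+\sum_jw_{ij}.\tag{2}$$

*Flipping* an agent, that is, replacing $o_i$ by $-o_i$, commutes with the dynamics.

### 2.2 Measuring the Attraction between Clusters

A *cluster* is a vertex set that induces a connected subgraph. Two disjoint clusters $A,B$ are *adjacent* if an edge joins them. For $i\in A$ put $\nu_i=1+\sum_{k\in A}w_{ik}$, and let $P_A$ be the stochastic matrix $((\delta_{ik}+w_{ik})/\nu_i)_{i,k\in A}$. For $x\in\mathbb R^{A\cup B}$ and $i\in A$, define

$$(J_{AB}x)_i=x_i+\frac1{\nu_i}\Big[\sum_{k\in A}w_{ik}(x_k-x_i)+\sum_{k\in B}w_{ik}(x_i+x_k)\Big].\tag{3}$$

Make the same definitions for $i\in B$ with the roles exchanged. The matrix $J_{AB}$ is nonnegative.

**Definition 2.1.** *The rate of the pair $AB$ is $\lambda_{AB}=\log\rho_{AB}$, where $\rho_{AB}$ is the spectral radius of $J_{AB}$.*

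For two single agents, $\rho_{ij}=1+w_{ij}/(1+w_{ii})+w_{ji}/(1+w_{jj})$.

Consider a partition into unanimous, mutually orthogonal clusters. The linearization of (2) at this state acts on the block $Z=(X_{ij})_{i\in A,j\in B}$ by

$$(\mathcal L_{AB}Z)_{ij}=(P_AZP_B^\top)_{ij}+\frac1{\nu_i}\sum_{l\in B}w_{il}Z_{il}+\frac1{\nu_j}\sum_{k\in A}w_{jk}Z_{kj}.\tag{4}$$

**Lemma 2.1 (Growth rate).** *The map $\mathcal L_{AB}$ has an entrywise positive eigenmatrix $Z^*$ with eigenvalue $\rho_{AB}$. Moreover, $\lambda_{AB}>0$ if $A,B$ are adjacent, and $\lambda_{AB}=0$ otherwise.*

*Proof.* The map (4) sends the matrix $(x_i+x_j)$ to $((J_{AB}x)_i+(J_{AB}x)_j)$. If $A,B$ are not adjacent, then $J_{AB}$ is stochastic and we take $x=\mathbf 1$. Otherwise $J_{AB}$ is irreducible and we take its Perron vector. In that case $J_{AB}\mathbf 1\ge\mathbf 1$ with some strict inequality, so $\rho_{AB}>1$. □

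### 2.3 The Merger Schedule

Initial correlations have size about $\varepsilon=d^{-1/2}$. Think of a correlation $\varepsilon^\ell$ as an edge of length $\ell$. Linear growth shortens each edge at its own rate. The nonlinear terms multiply correlations along paths, which adds their lengths.

**Definition 2.2 (Merger schedule).** *Let $\mathcal P_0$ be the partition into singletons, $\ell_0\equiv1$ and $s_0=0$. Let $\Gamma_k$ be the adjacency graph of the clusters of $\mathcal P_k$, with edge set $E_k$. For $k=0,\dots,N-2$:*

1. *Let $p_k\in E_k$ minimize $\ell_k(e)/\lambda_e$, and let $\tau_k$ be the minimum. Put $s_{k+1}=s_k+\tau_k$ and $\ell'_k(e)=\ell_k(e)-\lambda_e\tau_k$.*
2. *Merge the two ends of $p_k$ to obtain $\mathcal P_{k+1}$.*
3. *For $e\in E_{k+1}$, let $\ell_{k+1}(e)$ be the $\ell_k'$-distance between its ends in the contracted multigraph $\Gamma_k/p_k$.*

*The weighting is **tie-free** if, at each stage, distinct subsets of $E_k\setminus\{p_k\}$ have distinct total $\ell'_k$-lengths.*

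For a tie-free weighting, $p_k$ is unique, $0<\ell_k\le1$, and shortest paths in $\Gamma_k/p_k$ are unique. We set $s_N=\infty$.

## 3 POLARIZATION ON GENERIC NETWORKS

We first show that the dynamics follows the schedule. This statement is deterministic.

**Proposition 3.1 (Tracking the schedule).** *Let $W$ be tie-free. Consider a sequence of initial configurations, in arbitrary dimensions, and numbers $\varepsilon\to0$ such that*

$$|X_{ij}(0)|\le\varepsilon^{1-o(1)}\ \ (i\ne j),\qquad |X_{ij}(0)|\ge\varepsilon^{1+o(1)}\ \ (ij\in E).\tag{5}$$

*Then all but finitely many of the trajectories polarize. For fixed $s\in(s_k,s_{k+1})$, the number $|X_{ij}(\lfloor s\log(1/\varepsilon)\rfloor)|$ tends to $1$ if $i,j$ share a cluster of $\mathcal P_k$, and to $0$ otherwise.*

*Proof Sketch.* We split each correlation into positive and negative contributions, which evolve without cancellation. Their exponents are controlled by shortest signed walks. Uniqueness of shortest paths makes one sign dominate by a power of $\varepsilon$. The full proof is in Appendix C. □

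There can be many more rates than parameters, so it is not evident that perturbing the parameters removes all ties.

**Proposition 3.2 (Ties are exceptional).** *In each of the following families, the weightings that are not tie-free lie in the zero set of a nonzero real-analytic function of the parameters:*

*(a) $W=\operatorname{diag}(\eta)W_0$ with $\eta\in(0,\infty)^N$, for any fixed weighting $W_0$ of $\Gamma$;*

*(b) the symmetric row-stochastic weightings of $\Gamma$ with positive diagonal, parametrized by their edge weights.*

*Proof Sketch.* The rates along a chain of mergers are linearly independent modulo constants. They are logarithms of algebraic functions, so a theorem of Ax (1971) makes them algebraically independent. A tie is a nontrivial polynomial relation among them. The full proof is in Appendix D. □

**Theorem 3.1 (Polarization on almost every network).** *Let $\Gamma$ be any connected graph. In each of the families (a) and (b), the following holds for all parameters outside a closed set of measure zero. There are $K,\gamma>0$, depending only on $W$, such that*

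$$\mathbb P_d(\text{the trajectory polarizes})\ge1-Kd^{-\gamma}.$$

*Moreover, for $s\in(s_k,s_{k+1})$ and $t=\lfloor\frac s2\log d\rfloor$, in probability as $d\to\infty$,*

$$|X_{ij}(t)|\to\mathbf 1\{i,j\text{ share a cluster of }\mathcal P_k\},\qquad \phi(t)\to\sum_{A\in\mathcal P_k}\sum_{i,j\in A}w_{ij}.$$

*Proof.* By Proposition 3.2 we may assume that $W$ is tie-free. Call a configuration $(\varepsilon,\delta)$-*regular* if it satisfies (5) with $\delta$ in place of $o(1)$. There is $\delta_0>0$ such that every $(\varepsilon,\delta_0)$-regular configuration with $\varepsilon\le\delta_0$ polarizes. Otherwise, counterexamples for $\delta_0=1/n$ would contradict Proposition 3.1.

Take $\varepsilon=d^{-1/2}$ and $d\ge3$. Each off-diagonal $X_{ij}(0)$ has second moment $1/d$ and density $O(\sqrt d)$. Hence regularity fails with probability $O(\varepsilon^{2\delta}+\varepsilon^\delta)$, uniformly in $\delta$. This proves the first claim with $\gamma=\delta_0/2$.

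For the second claim, let $\delta\to0$ so slowly that $\varepsilon^\delta\to0$. Proposition 3.1 applies to every sequence of such regular configurations, so its limits hold uniformly over them. □

The energy is therefore a deterministic staircase, whose last jump occurs after $(s_{N-1}/2+o(1))\log d$ steps. The network decides the order of the mergers but does not affect the law of the final camps. By flip symmetry, as in Hązła et al. (2019), the final signs relative to any one agent are independent and uniform, conditional on polarization.

## 4 NON-POLARIZATION ON NETWORKS WITH TIES

Let $W^*$ be the weighting of the cycle $C_N$ with edge weights $1/2$ and zero diagonal. Anonymous (2026) showed that $o_i=(\cos(i\pi/N),\sin(i\pi/N),0,\dots,0)$ is a local maximum of its energy for $N\ge5$. We bound the basin of this twisted state from below.

**Theorem 4.1 (Sharpness).**

*(a) Let $N\ge5$. For every weighting $W$ of $C_N$ sufficiently close to $W^*$, there is $c>0$ such that for all $d\ge2$,*

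$$\mathbb P_d(\text{no polarization})\ge c\,d^{-\beta},\qquad\beta=\frac12\sum_{e\in E}\Big(\frac{\lambda_e}{\min_{f\in E}\lambda_f}-1\Big).$$

*(b) There is $c>0$ such that, for every multiple $N$ of $10$, some symmetric row-stochastic weighting of a connected cubic graph on $N$ vertices satisfies*

$$\limsup_{d\to\infty}\mathbb P_d(\text{polarization})\le e^{-cN}.$$

*Proof Sketch.* Suppose the edge correlations of a cycle have negative product and reach a small constant size at the same time. The trajectory then follows a symmetric orbit into the twisted state. This coincidence has probability of order $d^{-\beta}$. Weakly joined pentagons provide independent chances for it to occur. The full proof is in Appendix E. □

At $W^*$ we have $\beta=0$, so the failure probability is bounded below in all dimensions. For tie-free $W$ near $W^*$, it lies between two negative powers of $d$. Theorem 3.1 thus covers networks that fail to polarize with positive probability in every dimension.

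## 5 CONCLUSION AND FUTURE WORK

With enough topics, no connected topology protects a generic population from polarization. Non-polarized stable states can exist, but their basins retain positive limiting mass only at exceptional weights. For all other weights, the route to polarization is computed from Perron roots and shortest paths.

Our results fix the network before letting $d$ grow, and the constants in Theorem 3.1 are not explicit. Theorem 4.1(a) shows that $\gamma$ must degenerate near certain ties. It remains to determine how large $d$ must be in terms of $N$. One-way edges and persistent recommendations are also not covered, since they can hold a cluster in place and interrupt a merger.

## A APPENDIX

The following sections contain the complete proofs. Positive constants $c,K$ may change from line to line. They may depend on $W$ but never on $d$.

The *isolated dynamics* on a cluster $U$ is (1) with $W$ restricted to $U\times U$. Normalization is $1$-Lipschitz outside the open unit ball. This gives two facts, in the distance $\max_i\|o_i-\tilde o_i\|$:

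- One step of the isolated dynamics is $K$-Lipschitz.
- If $|X_{ij}|\le\theta$ for all $i\in U$ and $j\notin U$, then one true step and one isolated step differ on $U$ by at most $K\theta$.

Consequently, if the bound $\theta$ holds for $h$ consecutive steps, the true and isolated trajectories from a common state differ on $U$ by at most

$$K^h\theta.\tag{6}$$

## B AUXILIARY FACTS ON POSITIVE CONFIGURATIONS

The first lemma is a discrete form of the familiar contraction inside a cone.

**Lemma B.1.** *Let a cluster $U$ evolve in isolation, and put $m(t)=\min_{i,j\in U}X_{ij}(t)$. If $m(0)>0$, then $m$ is nondecreasing,*

$$1-m(t+N)\le\big(1-(c\,m(t))^{2N}\big)\big(1-m(t)\big),$$

*and the opinions in $U$ converge to a common limit.*

*Proof.* The matrix $M$ is nonnegative, and its row sums are at least $1$ by the triangle inequality. Thus (2) gives $m(t+1)\ge m(t)$.

Write $X(t+N)=QX(t)Q^\top$, where $Q$ is a product of $N$ such matrices, and let $m=m(t)$. The row sums of $Q$ are at least $1$. By connectivity, every entry of $Q$ is at least $(cm)^N$. Since $X_{kk}=1$,

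$$X_{ij}(t+N)\ge m+(1-m)\sum_kQ_{ik}Q_{jk},$$

which proves the inequality. Hence $1-m(t)$ decays geometrically, and the steps $\|o_i(t+1)-o_i(t)\|\le K\sqrt{1-m(t)}$ are summable. □

**Lemma B.2 (Cohesion).** *For each $\delta\in(0,1)$ there is $\theta>0$ with the following property. Suppose all entries of $X$ inside a cluster $U$ are at least $1-\delta/2$ at time $u$. If all entries between $U$ and its complement have absolute value at most $\theta$ during $[u,t)$, then all entries inside $U$ are at least $1-\delta$ during $[u,t]$.*

*Proof.* By Lemma B.1, $N$ isolated steps keep these entries at least $1-\delta/2$ and end with them at least $1-\delta/2+c\delta$. By (6), for small $\theta$ the true entries stay at least $1-\delta$ and end at least $1-\delta/2$. Repeat over successive blocks of $N$ steps. □

**Lemma B.3 (A single merger).** *Let $A,B$ be adjacent clusters, and let $A\cup B$ evolve in isolation. There is $\delta>0$ with the following property. Suppose that initially the entries inside $A$ and inside $B$ are at least $1-\delta/2$, and all entries are at least $m\in(0,1/2]$. Then all entries are at least $1-Ke^{-cu}$ at every time $t\ge K\log(1/m)+u$, where $u\ge0$.*

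*Proof.* All entries remain positive. Choose $\delta$ small, and then choose $\theta$ small enough for Lemma B.2. As long as the entries of the block $X_{AB}$ are at most $\theta$, the internal entries are at least $1-\delta$. Dropping nonnegative terms from (2) gives, for sufficiently small $\delta$ and $\theta$,

$$X_{AB}(t+1)\ge\rho_{AB}^{-1/2}\mathcal L_{AB}X_{AB}(t).$$

By Lemma 2.1, $X_{AB}(t)\ge c\,m\,\rho_{AB}^{t/2}Z^*$. So there is a first time $t\le K\log(1/m)$ at which $X_{ab}>\theta$ for some $a\in A$, $b\in B$. The internal entries are still at least $1-\delta$ at that time.

Since $X_{ij}(t+1)\ge M_{ii}X_{ij}(t)M_{jj}$, the internal entries stay above a constant for $N$ further steps. With $Q$ as in Lemma B.1, it follows that $Q_{ia},Q_{jb}\ge c$ for $i\in A$, $j\in B$. Thus $X_{ij}(t+N)\ge Q_{ia}X_{ab}(t)Q_{jb}\ge c^2\theta$. All entries now exceed a constant, and Lemma B.1 finishes the proof. □

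## C PROOF OF THE TRACKING PROPOSITION

Put $L=\log(1/\varepsilon)$. There are finitely many patterns of initial edge signs, so we may assume that the pattern is constant along the sequence.

Given a partition, a pair of agents is *internal* if both lie in one cluster, and *cross* otherwise. A *link* $(AB,\sigma)$ consists of two distinct clusters, adjacent or not, and a sign $\sigma\in\{+,-\}$. A *walk* is a sequence of consecutive links. Its sign is the product of their signs.

### C.1 The induction hypothesis

We prove the following for $k=0,\dots,N-1$. After a fixed set of agents is flipped, there are a time $t_k=(s_k+o(1))L$ and fixed link lengths $D^\sigma(AB)>0$ on $\mathcal P_k$ such that:

- **(H1)** Every internal entry of $X(t_k)$ is $1-o(1)$.
- **(H2)** $\sigma X_{ij}(t_k)\le\varepsilon^{D^\sigma(AB)-o(1)}$ for $i\in A$, $j\in B$.
- **(H3)** Every walk of sign $\sigma$ from $A$ to $B$ has length at least $D^\sigma(AB)$.
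- **(H4)** Each $e=AB\in E_k$ has a sign $\sigma_e$ with $D^{\sigma_e}(e)=\ell_k(e)<D^{-\sigma_e}(e)$, and $\sigma_eX_{ij}(t_k)\ge\varepsilon^{\ell_k(e)+o(1)}$ for all $i\in A$, $j\in B$.
- **(H5)** If $A,B$ are not adjacent, then $D^\sigma(AB)\ge\min\{1,\operatorname{dist}(A,B)\}$, where $\operatorname{dist}$ is the distance in $(\Gamma_k,\ell_k)$.

We call the links $(e,\sigma_e)$ *dominant*.

For $k=0$, take $t_0=0$ and let $\sigma_e$ be the initial sign of the edge $e$. Give length $2$ to the links $(e,-\sigma_e)$ and length $1$ to all others. Then (H1)–(H5) follow from (5).

Now assume the statement for some $k\le N-2$. Write $p=p_k$, $\tau=\tau_k$ and $\ell'=\ell'_k$. Flipping a whole cluster preserves the hypotheses after the signs are relabeled, so we may assume $\sigma_p=+$. Shift time so that $t_k=0$.

### C.2 Removing cancellation

We write $X=Y^+-Y^-$ with symmetric nonnegative matrices $Y^\pm$. For internal pairs at all times, and for cross pairs at time $0$, put $Y^\sigma_{ij}=\max\{\sigma X_{ij},0\}$. Using the true normalizers $n_i$, set

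$$M^+_{ij}=\frac{\delta_{ij}+w_{ij}Y^+_{ij}}{n_i},\qquad M^-_{ij}=\frac{w_{ij}Y^-_{ij}}{n_i}.$$

For cross pairs define

$$Y^\sigma_{ij}(t+1)=\sum_{\sigma_1\sigma_2\sigma_3=\sigma}\ \sum_{a,b\in V}M^{\sigma_1}_{ia}(t)\,Y^{\sigma_2}_{ab}(t)\,M^{\sigma_3}_{jb}(t).\tag{7}$$

By (2), the identity $X=Y^+-Y^-$ persists. Keeping a single summand gives, for a cross pair $ij$ and any edge $ia\in E$,

$$Y^\sigma_{ij}(t+1)\ge cY^\sigma_{ij}(t),\qquad Y^{\sigma\sigma'}_{ij}(t+1)\ge cY^\sigma_{ia}(t)Y^{\sigma'}_{aj}(t).\tag{8}$$

Suppose that all internal entries are positive at time $t$, and let $i\in A$, $j\in B$. A nonzero summand of (7) is at most $K$ times the product of its cross factors $Y$. Along the route $i,a,b,j$, these factors form a walk of sign $\sigma$ from $A$ to $B$ with one, two or three links. Therefore

$$Y^\sigma_{AB}(t+1)=\mathcal L_tY^\sigma_{AB}(t)+R^\sigma_{AB}(t),\tag{9}$$

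where $\mathcal L_t$ collects the one-link terms and $R^\sigma_{AB}\ge0$ collects the rest. The coefficients of $\mathcal L_t$ lie in $[0,K]$. If internal entries are $1-o(1)$ and cross entries are $o(1)$, these coefficients are $1+o(1)$ times those of $\mathcal L_{AB}$.

### C.3 The waiting phase

For $s\in[0,\tau]$, give the link $(AB,\sigma)$ the length $D^\sigma(AB)-\lambda_{AB}s\ge0$. Let $D_s^\sigma(AB)$ be the least length of a walk of sign $\sigma$ from $A$ to $B$.

It suffices to consider walks that visit no cluster twice with the same accumulated sign. Hence $D_s$ is a minimum of finitely many affine functions of $s$, and is concave. By (H3), $D_0=D$. The one-link walk gives $D_s^\sigma(AB)\le D^\sigma(AB)-\lambda_{AB}s$. By concavity, all slopes of $D_s^\sigma(AB)$ are at most $-\lambda_{AB}$.

We perturb these exponents to make (H3) strict. Let $\alpha=\frac12\min D$, fix $\zeta\in(0,1)$, and define

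$$F_s=(1-\zeta)D_{s/(1-\zeta)}+\zeta\alpha,\qquad0\le s\le(1-\zeta)\tau.$$

These functions have three properties:

1. $F_s\ge\zeta\alpha$, and $D\ge F_0+\zeta\alpha$.
2. $F_s^\sigma(AB)\le F_u^\sigma(AB)-\lambda_{AB}(s-u)$ for $u\le s$.
3. A walk of sign $\sigma$ from $A$ to $B$ with at least two links has total $F_s$-length at least $F_s^\sigma(AB)+\zeta\alpha$.

We claim that, for all but finitely many terms of the sequence,

$$Y^\sigma_{ij}(t)\le\varepsilon^{F^\sigma_{t/L}(AB)}\qquad(i\in A,\ j\in B,\ 0\le t\le(1-\zeta)\tau L).\tag{10}$$

This holds at $t=0$ by (H2) and property 1. Suppose it holds for all links before time $t$. Cross entries are then at most $\varepsilon^{\zeta\alpha}$ in absolute value before time $t$. By Lemma B.2, internal entries are $1-o(1)$, with an error independent of $t$.

Fix a link, and put $y(u)=\max_{i\in A,j\in B}Y^\sigma_{ij}(u)/Z^*_{ij}$. By (9), Lemma 2.1 and property 3,

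$$y(u+1)\le(1+o(1))\rho_{AB}\,y(u)+K\varepsilon^{F_{u/L}+\zeta\alpha}\qquad(u<t).$$

We iterate this inequality, using $\rho_{AB}^{t-u}=\varepsilon^{-\lambda_{AB}(t-u)/L}$ and properties 1 and 2. The result is

$$y(t)\le K(t+1)(1+o(1))^t\,\varepsilon^{F_{t/L}+\zeta\alpha-o(1)}=\varepsilon^{F_{t/L}+\zeta\alpha-o(1)},$$

because $t=O(L)$. The margin $\zeta\alpha$ closes the induction and proves (10).

Now let $\zeta\to0$ so slowly that (10) still holds and $\zeta L\to\infty$. Put $t^*=\lfloor(1-\zeta)\tau L\rfloor$. Uniformly on $[0,t^*]$, cross entries are $o(1)$, and internal entries are $1-o(1)$ by Lemma B.2. At the end of this interval, entrywise,

$$Y^\sigma_{AB}(t^*)\le\varepsilon^{D^\sigma_\tau(AB)-o(1)},\qquad Y^{\sigma_e}_e(t^*)\ge\varepsilon^{\ell'(e)+o(1)}\quad(e\in E_k).\tag{11}$$

The lower bound follows from (H4) and Lemma 2.1 after dropping $R$ from (9).

Since $W$ is tie-free, $(p,+)$ is the only link of length zero at $s=\tau$. Thus $D^-_\tau(p)>0$, and (11) gives $X_p(t^*)\ge\varepsilon^{o(1)}$ entrywise. So all entries internal to $\mathcal P_{k+1}$ are at least some $m_*=\varepsilon^{o(1)}$ at time $t^*$. We take $m_*\le1/2$.

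### C.4 The new link lengths

The two ends of $p$ are joined by a positive link of length zero. Hence $D_\tau$ descends to link lengths $\widetilde D$ on $\mathcal P_{k+1}$. These are positive. They satisfy (H3), because a walk on $\mathcal P_{k+1}$ lifts to $\mathcal P_k$ after inserting copies of $(p,+)$.

Let $\operatorname{dist}'$ be the distance in $(\Gamma_k,\ell')$. It descends to the distance in $(\Gamma_{k+1},\ell_{k+1})$. Every edge has become strictly shorter, so $\operatorname{dist}'<\operatorname{dist}$ on distinct clusters of $\mathcal P_k$.

By (H4) and (H5), each link $(AB,\sigma)$ has length at least $\min\{1,\operatorname{dist}'(A,B)\}$ at $s=\tau$. The triangle inequality gives $\widetilde D\ge\min\{1,\operatorname{dist}'\}$, which proves (H5) for $k+1$. Furthermore, a non-dominant link of length less than $1$ is *strictly* longer than $\operatorname{dist}'(A,B)$.

Let $f\in E_{k+1}$. It comes from an edge $e\in E_k$ with $\ell'(e)<1$, so $\ell_{k+1}(f)<1$. A walk between the ends of $f$ of length $\ell_{k+1}(f)$ can therefore use only dominant links. After its uses of $(p,+)$ are deleted, it is the unique shortest path in $\Gamma_k/p$. Let $\tilde\sigma_f$ be the product of the signs $\sigma_e$ along this path. We have proved

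$$\widetilde D^{\tilde\sigma_f}(f)=\ell_{k+1}(f)<\widetilde D^{-\tilde\sigma_f}(f).\tag{12}$$

### C.5 The merging phase

From time $t^*$ on, "internal" and "cross" refer to $\mathcal P_{k+1}$. Pairs that remain cross keep their values $Y^\pm(t^*)$ and continue by (7). Internal pairs use $\max\{\pm X_{ij},0\}$. With the constant from Lemma B.3, put

$$h=\big\lceil K\log(1/m_*)+\sqrt L\,\big\rceil+N=o(L),\qquad t_{k+1}=t^*+h.$$

Run each cluster of $\mathcal P_{k+1}$ in isolation from time $t^*$. By Lemmas B.1 and B.3, its entries stay at least $m_*$ and are $1-o(1)$ on $[t_{k+1}-N,t_{k+1}]$. If only one cluster remains, this completes the induction step.

Otherwise let $\tilde\alpha=\frac12\min\widetilde D$, fix $\zeta\in(0,1)$, and put $\widetilde F=(1-\zeta)\widetilde D+\zeta\tilde\alpha\ge\tilde\alpha$. We claim that on $[t^*,t_{k+1}]$ all internal entries are positive and $Y^\sigma_{AB}\le\varepsilon^{\widetilde F^\sigma(AB)}$.

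The claim holds at $t^*$. Suppose it holds before time $t$. By (6), each cluster at time $t$ is within $K^h\varepsilon^{\tilde\alpha}=o(m_*)$ of its isolated trajectory. Its entries are therefore positive. For the largest entry $y$ of $Y^\sigma_{AB}$, (9) and (H3) give

$$y(u+1)\le Ky(u)+K\varepsilon^{\widetilde F+\zeta\tilde\alpha}\qquad(t^*\le u<t).$$

By (11) and $K^h=\varepsilon^{-o(1)}$, we obtain $y(t)\le\varepsilon^{\widetilde F+\zeta\tilde\alpha-o(1)}$. This proves the claim.

Since $\zeta$ was arbitrary,

$$Y^\sigma_{AB}(t_{k+1})\le\varepsilon^{\widetilde D^\sigma(AB)-o(1)},\tag{13}$$

which gives (H2). The comparison with isolated trajectories also shows that internal entries are $1-o(1)$ on $[t_{k+1}-N,t_{k+1}]$, which gives (H1).

### C.6 The lower bounds and the conclusion

By (11) and the first inequality of (8), $Y_e^{\sigma_e}\ge\varepsilon^{\ell'(e)+o(1)}$ throughout $[t^*,t_{k+1}]$ for every $e\in E_k\setminus\{p\}$.

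Fix $f=AB\in E_{k+1}$, $i\in A$ and $j\in B$. Clusters are connected, so the shortest path defining $\ell_{k+1}(f)$ lifts to a simple path $i=i_0,\dots,i_r=j$ in $\Gamma$ whose other edges are internal. Let $\pi_q$ be the product of the signs $\sigma_e$ of its cross edges after $i_q$, and let $a_q$ be the sum of their lengths $\ell'(e)$.

Backward induction on $q$ gives

$$Y^{\pi_q}_{i_qj}(t_{k+1}-q)\ge\varepsilon^{a_q+o(1)}.$$

For $i_q\in B$ this holds because the entry is internal. Otherwise it follows from the second inequality of (8), applied to the edge $i_qi_{q+1}$.

At $q=0$ we obtain $Y^{\tilde\sigma_f}_{ij}(t_{k+1})\ge\varepsilon^{\ell_{k+1}(f)+o(1)}$. By (12) and (13), the part of opposite sign is smaller by a fixed power of $\varepsilon$. This proves (H4) and completes the induction.

At stage $N-1$ all entries are $1-o(1)$. By Lemma B.1 they remain so, and all opinions converge to a common vector. Undoing the flips gives polarization. For $k\le N-2$ and $s\in(s_k,s_{k+1})$, the time $\lfloor sL\rfloor$ eventually lies in the waiting phase of stage $k$, where the asserted limits were established. This proves Proposition 3.1. □

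## D PROOF THAT TIES ARE EXCEPTIONAL

Both parameter domains are open and connected. For adjacent clusters, $\rho_{AB}$ is a simple eigenvalue of a matrix whose entries are rational in the parameters. It is thus an analytic and algebraic function of them.

Fix any chain $\mathcal P_0,\dots,\mathcal P_k$ of mergers of adjacent clusters, and let $\mathcal E=E_0\cup\dots\cup E_k$. A pair of clusters that appears at several stages counts once.

### D.1 Linear independence

**Lemma D.1.** *In both families, the functions $(\lambda_e)_{e\in\mathcal E}$ are linearly independent modulo constants.*

*Proof.* Suppose $\sum_eb_e\lambda_e$ is constant and $b\ne0$. Among the pairs with nonzero coefficient, choose $e=AB$ whose first stage of appearance $j$ is largest.

If $j=0$, all these pairs consist of singletons, and $e$ is the only one whose union meets both $A$ and $B$.

If $j\ge1$, we may write $A=A'\cup A''$ with $A',A'',B\in\mathcal P_{j-1}$. Then $e$ is the only pair with nonzero coefficient whose union meets all three sets. Indeed, an earlier pair meets at most two of them, and any other pair first appearing at stage $j$ misses $B$.

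*Family (a).* Choose one agent in each of these $r\in\{2,3\}$ sets, and label them $1,\dots,r$. A rate depends only on the susceptibilities inside its pair. Differentiating the relation therefore gives $\partial_1\cdots\partial_r\lambda_e\equiv0$.

For $i\in A\cup B$ put $\theta_i=\eta_i/\nu_i$. This is a smooth invertible change of each coordinate separately, so the mixed derivative also vanishes in the variables $\theta$. These range over a box with a corner at the origin.

By (3), $J_e=I+\operatorname{diag}(\theta)H$ for a fixed matrix $H$. Hence $\mu=\rho_e-1>0$ is homogeneous of degree one in $\theta$. Let $u,v$ be the positive left and right Perron vectors. Then

$$\theta_i\,\partial_i\mu=\frac{u_i\,\theta_i(Hv)_i}{\langle u,v\rangle}=\frac{\mu\,u_iv_i}{\langle u,v\rangle}>0.$$

By homogeneity, $\partial_1\cdots\partial_r\log(1+x\mu(\theta))=0$ for all $x\in(0,1]$. For fixed $\theta$, the left side is a rational function of $x$. Its most singular term at $x=-1/\mu$ is

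$$\pm(r-1)!\,\frac{x^r\,\partial_1\mu\cdots\partial_r\mu}{(1+x\mu)^r}.$$

This term is nonzero, which is a contradiction.

*Family (b).* Scale all edge weights by $x\to0$. Then $\nu_i\to2$ and $\lambda_f(xw)/x\to\mu_f(w)/2$. Here, for $f=UU'$, $\mu_f$ is the largest eigenvalue of the quadratic form

$$\sum_{i\in U,\,l\in U'}w_{il}(z_i+z_l)^2-\sum_{\{i,l\}\subset U\text{ or }\{i,l\}\subset U'}w_{il}(z_i-z_l)^2.$$

The constant in the relation must be zero, and $\sum_fb_f\mu_f=0$. By homogeneity and continuity, this holds for all nonnegative edge weights. If $j=0$, it reads $\sum_f2b_fw_f=0$, which is impossible.

If $j\ge1$, we may assume that an edge $g$ joins $A'$ to $B$. Let $g'$ be an edge joining $A'$ to $A''$. Give weight $1$ to all edges inside $A'$, $A''$ and $B$, and weight $0$ to all remaining edges except $g$ and $g'$. Only the term $\mu_e$ can depend on both $w_g$ and $w_{g'}$. Thus $\mu_e(w_g,w_{g'})-\mu_e(0,w_{g'})$ does not depend on $w_{g'}$.

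At $w_g=0$, the top eigenspace consists of the vectors that are constant on components. First-order perturbation shows that the right derivative of $\mu_e$ in $w_g$ is $1/|A|+1/|B|$ when $w_{g'}=1$, and $1/|A'|+1/|B|$ when $w_{g'}=0$. These differ, which is a contradiction. □

### D.2 Algebraic independence

We use the following theorem of Ax (1971). *If $y_1,\dots,y_n\in\mathbb C[[x_1,\dots,x_m]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\partial y_i/\partial x_j).$$

Apply it to the Taylor series of the $\lambda_e$ at any parameter point, with their constant terms removed. Their exponentials are constant multiples of the algebraic functions $\rho_e$. By the Jacobian criterion, the exponentials generate a field of transcendence degree $\operatorname{rank}(\partial y_i/\partial x_j)$. Adjoining the $n$ series $y_i$ must therefore raise the degree by $n$. Hence $(\lambda_e)_{e\in\mathcal E}$ are algebraically independent over $\mathbb C$.

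### D.3 A tie is a nontrivial relation

Suppose that $W$ first fails to be tie-free at stage $k$. Record $p_0,\dots,p_k$, the shortest paths used before stage $k$, and the two subsets of equal length. There are finitely many possible records.

Given a record, run Definition 2.2 with the recorded choices and with indeterminates $z_e$ in place of $\lambda_e$. This produces Laurent polynomials $\hat\ell_j(e)$, whose denominators involve only $z_{p_0},\dots,z_{p_{j-1}}$. The tie says that

$$\Psi(z)=\sum_{e\in E_k\setminus\{p_k\}}b_e\big(z_{p_k}\hat\ell_k(e)-z_e\hat\ell_k(p_k)\big)$$

vanishes at $z=\lambda(W)$, for some nonzero vector $b$ with entries in $\{0,\pm1\}$.

We show that $\Psi\not\equiv0$. On setting $z_{p_k}=0$, it becomes

$$-\Big(\sum_eb_ez_e\Big)\,\hat\ell_k(p_k)\big|_{z_{p_k}=0}.$$

The first factor is nonzero. To evaluate the second, put $z_{p_j}=x^j$ for $j<k$, set every other variable to $0$, and let $x\to0$. For $j<k$ and $e\in E_j\setminus\{p_j\}$ we have $z_e/z_{p_j}\to0$. In the limit, each new length is therefore a nonempty sum of old lengths. By induction, $\hat\ell_k(p_k)$ tends to a positive integer, so the second factor is nonzero too.

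By Section D.2, $\Psi(\lambda(\cdot))$ is a nonzero analytic function of the parameters. The product of these functions over all records is nonzero and vanishes at every weighting that is not tie-free. This proves Proposition 3.2. □

## E PROOF OF THE SHARPNESS THEOREM

Write $\Phi_W$ for the map (2) and $|\cdot|$ for the largest absolute entry. Put $q=\pi/N$, $a=\cos q$ and $X^*_{ij}=\cos((i-j)q)$. Let $S$ be the adjacency matrix of $C_N$ with the sign of the edge $\{N,1\}$ reversed.

### E.1 A trap

Every Gram matrix is realized in $\mathbb R^N$, so we linearize (1) there, for $W^*$, at the twisted configuration. With the convention $o_{i+N}=-o_i$, the linearization is diagonal in Fourier modes. Its multipliers within the plane and out of the plane are, respectively,

$$1-\frac{\cos2q\,(1-\cos\omega)}{1+a^2}\quad(\omega\in2q\mathbb Z),\qquad\frac{1+a\cos\omega}{1+a^2}\quad(\omega\in q+2q\mathbb Z).$$

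For $N\ge5$ they lie in $(0,1]$. The value $1$ occurs only at $\omega=0$ in the first family and at $\omega=\pm q$ in the second. Its multiplicity is $1+2(N-2)$, which is the dimension of the orbit of the configuration under $O(N)$. This compact orbit of fixed points is thus normally attracting, and $X^*$ is asymptotically stable for $\Phi_{W^*}$.

Next consider Gram matrices $X_{ij}=\sum_\omega\pi_\omega\cos(\omega(i-j))$, where $\pi$ is a symmetric probability vector on the $N$ odd multiples of $q$ modulo $2\pi$. Put $x=\sum_\omega\pi_\omega\cos\omega$. On this family $M$ is a multiple of $I+\frac x2S$. So $\Phi_{W^*}$ multiplies $\pi_\omega$ by $(1+x\cos\omega)^2$ and renormalizes.

If $x>0$, this factor increases with $\cos\omega$. Hence $x$ and $\pi_q$ are nondecreasing, and the matrix converges to $X^*$ whenever $\pi_q>0$. For small $\delta>0$, the set $\mathcal K$ of such matrices with $x\ge\delta/2$ and $\pi_q\ge1/N$ is therefore a compact subset of the basin of $X^*$. It contains $X^*$.

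Convergence to $X^*$ is uniform on a compact neighborhood of $\mathcal K$. Some iterate of $\Phi_{W^*}$ thus maps that neighborhood well inside a small ball around $X^*$. By continuity, there is $\kappa>0$ with the following property.

**(T)** *A sequence of Gram matrices that starts within $\kappa$ of $\mathcal K$ and satisfies $|X(t+1)-\Phi_{W^*}(X(t))|\le\kappa$ returns to that ball infinitely often. In particular, it does not polarize.*

### E.2 Entering the trap

Put $Z=X-I$. Uniformly for $W$ near $W^*$,

$$Z(t+1)=\Lambda Z(t)+\mathcal Q(Z(t)),\qquad|\mathcal Q(Z)-\mathcal Q(Z')|\le K\max\{|Z|,|Z'|\}\,|Z-Z'|,$$

with $\mathcal Q(0)=0$. Here $\Lambda$ multiplies an edge entry by $\rho_e\in[1.9,2.1]$ and leaves the other entries unchanged. Let $r=\min_e\rho_e$.

Fix $\delta$ sufficiently small. If $|\Lambda^tZ(0)|\le2\delta r^{t-T}$ for $0\le t\le T$, then

$$|Z(t)-\Lambda^tZ(0)|\le K\delta^2r^{2(t-T)}\qquad(0\le t\le T).\tag{14}$$

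Indeed, by induction $|Z(u)|\le4\delta r^{u-T}$ for $u<t$. The error is then at most $K\delta^2\sum_{u<t}2.1^{t-1-u}r^{2(u-T)}$, and $r^2\ge3.61>2.1$.

For $W^*$ we have $r=2$, and (14) has two consequences for every integer $R\ge1$:

- $\Phi_{W^*}^R(I+\delta2^{-R}S)\in\mathcal K$. The starting matrix lies in the symmetric family with $x>0$ and $\pi_q\ge1/N$, and the final value of $x$ is at least $\delta-K\delta^2$.
- On $\{|Z|\le2\delta2^{-R}\}$, the map $\Phi_{W^*}^R$ has Lipschitz constant at most $\prod_{t<R}(2+K\delta2^{t-R})\le2^{R+1}$.

Choose $R$ with $2\delta(2/3)^R\le\kappa/4$. Put $T=\lceil\log\sqrt d/\log r\rceil$, and let $\mathcal B$ be the event

$$1-\zeta\le\frac{Z_e(0)}{\delta\rho_e^{-T}S_e}\le1\quad(e\in E),\qquad|Z_{ij}(0)|\le\delta r^{-T}\quad(ij\notin E).$$

Take $\zeta$ small, $W$ close to $W^*$, and $d$ large. On $\mathcal B$, (14) gives

$$|Z(T-R)-\delta2^{-R}S|\le\delta3^{-R}.$$

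By the two consequences above, $R$ further steps of $\Phi_{W^*}$ end within $\kappa/4$ of $\mathcal K$. Using $\Phi_W$ for these steps changes the result by at most $\kappa/4$ if $W$ is close enough to $W^*$. Thus $X(T)$ is within $\kappa/2$ of $\mathcal K$, and (T) excludes polarization.

### E.3 The probability estimates

*Proof of Theorem 4.1(a).* For $d\ge N$, the off-diagonal entries of $X(0)$ have density proportional to $(\det X)^{(d-N-1)/2}$ (Muirhead, 1982, Section 5.1). After scaling by $\sqrt d$, this density converges locally uniformly to the standard Gaussian density. In these coordinates, $\mathcal B$ is a box inside a fixed bounded set. Its volume is at least

$$c\prod_{e\in E}(r/\rho_e)^T\ge c'd^{-\beta}.$$

This proves the bound for large $d$. For each remaining $d\ge2$, a neighborhood of the planar twisted configuration has positive probability and is trapped by (T). □

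*Proof of Theorem 4.1(b).* Take $N/5$ pentagons, and join them into a connected cubic graph by a perfect matching between vertices of different pentagons. For example, arrange them in a ring with alternately two and three edges between neighbors. Give the matching edges weight $\xi$ and the pentagon edges weight $(1-\xi)/2$.

Choose $\xi>0$ small, independently of $N$, so that three conditions hold:

- Section E.2 applies to an isolated pentagon, with $r=2-\xi$ and $\beta=0$.
- Each true step on a pentagon differs from $\Phi_{W^*}$ by at most $\kappa$, whatever the other agents do.
- $(1+2\xi)^2<r$.

The events $\mathcal B$ for the different pentagons are independent. For large $d$, each has probability at least an absolute constant $c_0>0$.

Fix $N$ and $C$, and suppose $|Z(0)|\le C/\sqrt d$. Constants below may depend on $N$ and $C$. Both the true dynamics and the dynamics with the matching removed satisfy $|Z(t+1)|\le(r+K|Z(t)|)|Z(t)|$. This gives $|Z(t)|=O(r^{t-T})$ until time $T-O(1)$, and the bound extends to $T$ because $|Z|\le1$.

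Let $\chi(t)$ be the largest absolute entry between different pentagons in the true dynamics. Let $\Delta(t)$ be the largest difference between the two dynamics inside a pentagon. In (2), each term of an entry between pentagons contains at least one such cross factor. Each correction to an entry inside a pentagon, or to $n_i^2$, contains at least two. Hence, for $t<T$,

$$\chi(t+1)\le\big(1+2\xi+O(r^{t-T})\big)\chi(t),\qquad\Delta(t+1)\le\big(r+O(r^{t-T})\big)\Delta(t)+K\chi(t)^2.$$

It follows that $\chi(t)=O((1+2\xi)^t/\sqrt d)$ and $\Delta(T)=O(r^T/d)=O(d^{-1/2})$.

A pentagon on which $\mathcal B$ occurs is therefore within $\kappa$ of $\mathcal K$ at time $T$ in the true dynamics, and (T) excludes polarization. Finally, $\mathbb P_d(|Z(0)|>C/\sqrt d)\le N^2/C^2$. Letting $d\to\infty$ and then $C\to\infty$ gives

$$\limsup_{d\to\infty}\mathbb P_d(\text{polarization})\le(1-c_0)^{N/5}.\qquad\square$$
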